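# Tariff: Multi-Resource Allocation for Dynamic Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how $n$ strategic users should share $m$ divisible resources over $T$ quanta, when each user needs resources in given proportions and both these proportions and its demand vary over time. For one resource, Karma provides long-term fairness while limiting the gain from lying to a factor of $1.5$. We show that with many resources, incentives and long-term fairness conflict. Consider any online mechanism, possibly randomized, in which lying gains at most a factor $\rho$. For every $\varepsilon\in(0,1)$, once $n$ and $T$ exceed $m^{O(1/\varepsilon)}$, the mechanism is on some instance a factor $\Omega(m^{(1-\varepsilon)/\rho}/\rho)$ away from proportional fairness in hindsight.

We present Tariff, a mechanism that attains the exponent $1/\rho$. For every fixed $\rho>1$, and in terms of expected utilities, lying gains at most a factor $\rho$ and the allocation is within $O(m^{1/\rho}\log^2(nmT))$ of proportional fairness. Tariff is Pareto efficient in each quantum in which all active users need all resources. We also analyze the rule that greedily maximizes cumulative Nash welfare. Under arbitrary convex constraints with normalized concave utilities, it is Pareto efficient in every quantum, and both its distance from proportional fairness and the gain from lying are $O(\log(nT))$.

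## 1 Introduction

Shared clusters divide processors, memory, accelerators and links among users whose needs keep changing. Operators want the resources to be used, want users to have little reason to lie, and want every user to be treated fairly over the long run.

Existing mechanisms address parts of this problem. Dominant resource fairness (DRF) [2] handles many resources and is strategy-proof, but it has no memory and can be very unfair over time. Karma [1] handles dynamic demands for a single resource by favoring users who have received less in the past. Without guaranteed shares, no Karma user can gain more than a factor of $1.5$ by lying. Its authors leave open the extension to multiple resources, and also mention network bandwidth and gang scheduling. The natural combination of the two mechanisms, Dynamic DRF, admits arbitrarily large gains from lying with only two resources [3].

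This paper determines what any multi-resource successor of Karma can achieve. We use two measures. The *incentive ratio* is the largest factor that a user can gain by lying, even with full knowledge of the future. The *fairness ratio* is the largest average factor by which an allocation chosen in hindsight can improve the users' total utilities. Our main result is that, for a fixed incentive ratio $\rho$, the best fairness ratio scales as
$$m^{1/\rho}.$$
The upper bound loses an additional factor $O(\log^2(nmT))$. The lower bound approaches the exponent $1/\rho$ as $n$ and $T$ become larger polynomials in $m$. Thus exact strategy-proofness costs about $m$, and Karma's ratio of $1.5$ costs about $m^{2/3}$. The lower bound covers all online mechanisms, including those that randomize or discard resources. Up to a factor $O(\log m)$, it also holds for the weaker goal of approximating Nash welfare.

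The upper bound comes from Tariff, a new mechanism that takes $\rho$ as a parameter. In each quantum, users buy resources one after another at prices that rise with load. A user whose tasks avoid congested resources receives a discount. This discount is needed for fairness, but it is also what makes lying profitable. Tariff damps it by exactly the amount that limits the gain to $\rho$. A randomized final step makes the allocation Pareto efficient whenever every active user needs some of every resource, the assumption also made in the main theorem of [3].

Finally, we consider arbitrary convex constraints, which include network routing and gang scheduling with time-sharing. We prove that maximizing cumulative Nash welfare in each quantum has incentive ratio $O(\log(nT))$ for normalized concave utilities. By our lower bound, this dependence on $nT$ is optimal up to a $\log\log$ factor among mechanisms with polylogarithmic fairness ratio. All our results are theoretical.

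## 2 Motivation

We first describe settings with many resources, and then show where the two natural mechanisms fall short.

**Motivating use cases.** An analytics job may be limited by storage bandwidth in one stage and by memory in the next. A network user consumes every link on its path, and its path changes with its destination. In a network, $m$ is the number of links, so the dependence on $m$ matters. In both settings, a user can misreport the *shape* of its needs as well as their volume.

**Periodic DRF is unfair over time.** Take one resource. Half of the users always demand all of it. Each remaining user demands all of it in one quantum of its own. DRF gives such a user $1/(n/2+1)$, whereas each could have received $1$. The fairness ratio therefore exceeds $n/4$. This is essentially the example that motivates Karma [1].

**Equalizing dominant shares ignores what is scarce.** Take one common resource and $m-1$ others. There are $m-1$ heavy users, who need only the common resource. There are also $m-1$ light users. Per unit of work, each light user needs one unit of a resource that nobody else wants and $1/(m-1)$ units of the common resource.

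In a single quantum, DRF and Dynamic DRF give everyone utility $1/m$. Dividing the common resource evenly between the two classes would multiply every light user's utility by $m/2$, and would cost no heavy user more than half of its utility.

**Rewarding light users invites padding.** A fair mechanism must therefore give light users much larger dominant shares. But a heavy user can pose as a light one by padding its request with a resource that it does not need. Over time, it can also increase the padding in steps. At each step it looks like a user who has just become cheap to serve and has received little so far. Our lower bound shows that no online mechanism can neutralize this strategy.

## 3 Tariff

Tariff runs a virtual market in every quantum and turns the market's purchases into an allocation (§3.2). We state its guarantees and the matching lower bound in §3.3.

### 3.1 Preliminaries

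There are $n$ users and $m$ divisible resources, each with capacity $1$ in every quantum. We use the Leontief model of [2, 3]. In quantum $t$, user $i$ has a *shape* $a_i^t\in[0,1]^m$ with largest coordinate $1$, and a *demand* $d_i^t\in[0,1]$. A user with shape $a$ and demand $d$ values a bundle $z\in\mathbb R_+^m$ at
$$\min\Big(d,\ \min_{r:\,a_r>0} z_r/a_r\Big).$$
Unmet demand expires. We write $U_i$ for the total utility of user $i$ over $T$ quanta, taken in expectation if the mechanism is randomized. A vector $x\in\mathbb R_+^n$ is *feasible* in quantum $t$ if $x_i\le d_i^t$ for all $i$ and $\sum_i x_ia_{ir}^t\le 1$ for all $r$. These are exactly the utility vectors achievable in that quantum.

An *online* mechanism chooses the bundles of quantum $t$ from the shapes and demands reported up to $t$.

**Incentive ratio.** Fix a user $i$ and arbitrary report sequences for the other users. Let $U_i$ be the user's utility when it is truthful, and $\hat U_i$ its true utility under some other report sequence. The incentive ratio is at most $\rho$ if $\hat U_i\le\rho U_i$ always holds. The user may lie about shapes and demands in any number of quanta. Ratio $1$ is strategy-proofness.

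**Fairness ratio.** The fairness ratio is at most $\gamma$ if, under truthful reports,
$$\frac1n\sum_{i}\frac{Y_i}{U_i}\le\gamma$$
for the totals $Y$ of every sequence of feasible vectors. Here $0/0=0$. This is the usual notion of approximate proportional fairness [6]. It implies that no allocation can improve a fraction $\phi$ of the users by a factor larger than $\gamma/\phi$. By the AM–GM inequality, it also implies that the *Nash welfare* $(\prod_iU_i)^{1/n}$ is within a factor $\gamma$ of the best possible in hindsight.

### 3.2 Tariff design

Fix a parameter $\rho\ge1$, and let $\theta=1-1/\rho$.

#### 3.2.1 Prices and charges

Each user has a *charge* $C_i$, initially $0$, which records how much it has bought so far. Let $N_t=4nmt$. In quantum $t$, a resource with load $\ell_r$ has price
$$p(\ell_r)=N_t^{\,6\ell_r-1}.$$
At load vector $\ell$, the price of shape $a$ and the price of the whole cluster are
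$$\pi(a,\ell)=\sum_r a_r\,p(\ell_r),\qquad P(\ell)=\sum_r p(\ell_r).$$
The *tariff* of a shape is a weighted geometric mean of the two:
$$g(a,\ell)=\pi(a,\ell)^{\theta}\,P(\ell)^{1-\theta}.$$
A user keeps buying while its charge times its tariff is at most $1$. Users with small charges can therefore buy at high prices, much as users with many credits have priority in Karma.

#### 3.2.2 From purchases to allocations

Algorithm 1 gives the mechanism. We call lines 1–4 the *market*. Its purchases $b$ are always feasible (§A.1). The market is thus a deterministic mechanism in its own right, although it may leave resources idle.

---

**Algorithm 1: Tariff.** In every quantum, given reports $(a_i,d_i)$:

1. Set $\ell\gets 0$.
2. For $i=1,\dots,n$, do lines 3 and 4.
3. Let $b_i$ be the largest $x\in[0,d_i]$ with $(C_i+x)\,g(a_i,\ell+xa_i)\le1$, or $0$ if there is none.
4. Set $C_i\gets C_i+b_i$ and $\ell\gets\ell+b_ia_i$.
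5. Set $f_i\gets\min(d_i,\lambda)$ for all $i$, with the largest $\lambda\in[0,1]$ that makes $f$ feasible.
6. With probability $1/\rho$, set $x\gets f$.
7. Otherwise, set $x_i\gets\min(d_i,\,b_i+\sigma f_i)$ for all $i$, with the largest $\sigma\in[0,1]$ that makes $x$ feasible.
8. Give each user $i$ the bundle $x_ia_i$.

---

The vector $f$ is the DRF allocation when all shapes are positive. Line 7 uses it to hand out capacity that the market left idle. Charges are updated regardless of the coin, and the mechanism does not need to know $T$.

**Illustrative example.** Let $\rho=2$. For illustration, freeze the price of resource 1 at $1/100$ and treat the other resources as free. A truthful user who needs only resource 1 has tariff $1/100$, and stops after buying $100$ units.

Suppose that it then reports the padded shape $(1/4,1)$. Its tariff halves, so it can buy another $100$ units, each worth $1/4$ to it. In general, at charge $c\ge100$ it must pad so much that a unit is worth at most $(100/c)^2$. Its total is therefore at most
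$$100+\int_{100}^\infty(100/c)^2\,dc=200.$$
The cost falls on a user whose true shape is $(1/m,1)$. That user stops at $100\sqrt m$ units, whereas the undamped price $\pi$ would let it reach $100m$. The loss is $\sqrt m=m^{1/\rho}$.

### 3.3 Tariff Properties & Guarantees

We state each result with a short explanation. Complete proofs are in Appendix A.

**Theorem 1.** *Suppose users are truthful. In every quantum, and for either outcome of the coin, Tariff chooses a feasible vector that meets all demands or exhausts some resource. This allocation is Pareto efficient for the quantum if every user with positive demand has a strictly positive shape. For arbitrary shapes, user $i$ has expected utility at least $f_i/\rho\ge\min(d_i,1/n)/\rho$ in every quantum.*

The last statement plays the role of Karma's guaranteed share. We turn next to incentives.

**Theorem 2.** *For every $\rho\ge1$, both Tariff and the market alone have incentive ratio at most $\rho$.*

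The theorem rests on the following property of the market.

**Lemma 1.** *Fix the reports of all users except $i$, and let $C_i^T$ be the final charge of $i$ when it is truthful. Under any reports of $i$, the total true value of its market purchases is at most $\rho\,C_i^T$.*

A user cannot affect those who precede it, so it faces the same loads whatever it reports. Suppose that a lie beats the truth in some quantum. Then the truthful user was stopped by its tariff in that quantum. If the liar has the larger charge, it needs a smaller tariff, and it can get one only by padding. The integral from the example bounds what padding can yield. The proof turns that integral into a potential function that allows for changing prices, shapes and demands.

**Theorem 3.** *For every $\rho\ge1$ and every $T$, the market alone has fairness ratio at most*
$$38\,m^{1/\rho}\ln^2(4nmT).$$
*For $\rho>1$, the fairness ratio of Tariff is at most $\rho/(\rho-1)$ times this bound.*

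An unsatisfied user with a small charge must face a high tariff. The total tariff of any feasible vector is at most $m^{1/\rho}$ times the price of the cluster. That price cannot be high too often, since it rises only through purchases, and each user spends only a logarithmic amount over the entire run.

Our next theorem shows that the factor $m^{1/\rho}$ is inherent.

**Theorem 4.** *Let $m\ge4$, $\rho\ge1$, $\varepsilon\in(0,1)$, $n\ge2m^{1+1/\varepsilon}$ and $T\ge6m^{1/\varepsilon}$, and put*
$$W=\frac{(m-1)^{(1-\varepsilon)/\rho}}{\rho}.$$
*Every online mechanism with incentive ratio at most $\rho$ has fairness ratio at least $W/96$. On some instance, it also loses a factor of at least $W/(131\ln m)$ in Nash welfare.*

*This holds even if the mechanism knows $T$, randomizes and discards resources, and even if all demands are $0$ or $1$ and all shape coordinates are at least $1/(m-1)$.*

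The proof uses *ladders*: users who start out heavy and become lighter in stages. During any one stage, such a user could imitate an entire shorter ladder. The mechanism must therefore give it, by the end of that stage, a $1/\rho$ fraction of what the imitation would earn.

These obligations compound from each ladder to the next. A full ladder must receive about $m^{1/\rho}$ times as much of the common resource as a light user who appears only once. Since that resource is limited, users who appear only once receive very little.

Theorems 2–4 determine the exponent for every fixed $\rho$. For example, take $\varepsilon=1/\ln m$ and the smallest $n$ and $T$ allowed by Theorem 4. The best fairness ratio is then between $\Omega(m^{1/\rho})$ and $O(m^{1/\rho}\log^4m)$.

### 3.4 Discussion

**Choosing $\rho$.** With $\rho=2+\ln m$, Tariff has fairness ratio $O(\log^2(nmT))$, and its incentive ratio is independent of $n$ and $T$. Little improvement is possible. For $n=2m^3$ and $T=6m^2$, Theorem 4 with $\varepsilon=1/2$ shows that a fairness ratio polylogarithmic in $m$ requires $\rho=\Omega(\log m/\log\log m)$. By Theorem 3, this order also suffices.

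**Where the loss comes from.** The partial allocation mechanism [5] is strategy-proof for concave utilities that are homogeneous of degree one. It gives each user at least $1/e$ of its proportionally fair utility. The users in Theorem 4 have such utilities over the whole horizon. If all reports were collected in advance, fairness ratio $e$ would therefore be possible on those instances. The polynomial loss comes from having to allocate online.

**Limitations.** The fairness ratio is an average over users, so Theorem 3 does not compare each user separately with its best allocation in hindsight. Tariff's incentive and fairness guarantees hold in expectation over its coins. When shapes have zero coordinates, Theorems 2 and 3 still hold, but exhausting one resource no longer implies Pareto efficiency. The mechanism in the next section is deterministic and Pareto efficient for all shapes, at the cost of a logarithmic incentive ratio.

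## 4 General Convex Constraints

We now let quantum $t$ have any compact convex set $X^t$ of outcomes that does not depend on the reports. Each user reports a demand $d\in[0,1]$ and a continuous concave function $w:X^t\to[0,1]$ with maximum $1$. Its utility for outcome $o$ is $u(o)=\min(d,w(o))$. Work is thus measured relative to what the user could do with the system to itself.

**Examples.** The model contains that of §3.1. For network bandwidth, an outcome divides each link among the users. Then $w$ is the flow that a user can route in its share, relative to the flow it could route in the whole network. For gang scheduling, an outcome time-shares the quantum among integral assignments of machines. Then $w$ is the fraction of the quantum during which the user holds a full gang.

**The cumulative Nash rule.** Each user has an account $A_i$, initially $\xi=1/(2n)$. In quantum $t$, choose any
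$$o^t\in\arg\max_{o\in X^t}\ \sum_i\ln\big(A_i^{t-1}+u_i^t(o)\big),$$
and set $A_i^t=A_i^{t-1}+u_i^t(o^t)$, using the reported utilities. This is a version of proportional-fair scheduling [13]. For one divisible resource, it coincides with Karma without guaranteed shares.

**Theorem 5.** *Let $L=\ln(1+2nT)$. In the model of this section, the cumulative Nash rule is Pareto efficient in every quantum, has fairness ratio at most $1+2L$, and has incentive ratio at most $4L$. If a coalition $S$ lies, the average of $\hat U_i/U_i$ over its members is at most $1+4L$.*

The fairness bound follows a known argument (§5). The new part is the incentive bound. A lie changes the accounts of other users, and those changes affect every later quantum. Karma's analysis controls this cascade by tracking the total excess allocation. With several resources, that quantity can grow even after the lying stops, because one user's small loss can be another's large gain. We use a different distance between the two runs, which cannot grow in this way.

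**Lemma 2.** *Let $A$ and $\hat A$ be the accounts when $S$ is truthful and when it lies, and define*
$$\Phi^t=\sum_{j\notin S}\frac{(\hat A_j^t-A_j^t)^2}{A_j^t\,\hat A_j^t}.$$
*Then*
$$\frac{\Phi^T}{2}+\sum_{i\in S}\frac{\hat U_i}{A_i^T}\le2|S|L .$$

The lemma also limits the harm that malicious users can do. Whatever $S$ reports, at most $8|S|L$ other users see their final account change by a factor of two or more, since each such user contributes at least $1/2$ to $\Phi^T$.

## 5 Related Work

We know of no earlier lower bound relating incentive ratio to long-term fairness for all online multi-resource mechanisms. We discuss the closest work below.

**Dynamic demands.** Freeman et al. [4] show that dynamic max-min fairness is manipulable, and [1, 3] bound the gain by $1.5$. Fikioris, Agarwal and Tardos [3] is closest to our work. For positive shapes, they prove that Dynamic DRF has incentive ratio $1+\kappa$, where $\kappa$ measures how much users' relative needs for a resource differ. This is tight already for two resources. Our bounds do not depend on the shapes.

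Stateful DRF [17] adds a small, decaying penalty for past usage. Kash et al. [18] study users who arrive over time with fixed needs. Recent papers consider fairness between lenders and borrowers of one resource [19], and markets that rely on users' foresight [20].

**One-shot multi-resource allocation.** Ghodsi et al. [2] observe that users can manipulate the Nash solution by inflating their needs. Its incentive ratio in one-shot Leontief markets is $2$ [16]. Lower bounds linear in $m$ are known for *utilitarian* welfare under strategy-proofness and related axioms [14, 15]. By [5], strategy-proofness alone implies no such bound for one-shot proportional fairness or Nash welfare. Theorem 4 must therefore use time in an essential way.

**Online fair division.** Logarithmic guarantees for Nash welfare and proportional fairness are known for non-strategic users under various normalizations [6–9]. We borrow their technique of bounding a sum of prices by a telescoping logarithm. Water-filling, the rule underlying Karma, has strong minimax guarantees without incentives [21].

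**Techniques.** Prices exponential in load come from online routing [10], and were used for truthful sequential sales in [11]. The damped response to prices resembles demand under $\alpha$-fair utilities [12]. Lemma 2 follows [1, 3] in comparing two runs through a potential over many users. Its first step, adding two optimality conditions, is standard for proximal methods [22].

## 6 Conclusion

For Leontief users with dynamic demands, limiting the gain from lying to a fixed factor $\rho$ costs a power of $m$ in long-term proportional fairness. With enough users and quanta, and apart from logarithmic factors, the exponent is exactly $1/\rho$. Under general convex constraints with normalized utilities, the cumulative Nash rule keeps both ratios logarithmic.

Three questions remain open. Can the exponent $1/\rho$ be attained with Pareto efficiency when shapes have zero coordinates? Can a deterministic mechanism match all of Tariff's guarantees? And what are the correct logarithmic factors?

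## References

1. M. Vuppalapati, G. Fikioris, R. Agarwal, A. Cidon, A. Khandelwal, É. Tardos. Karma: Resource allocation for dynamic demands. OSDI, 2023.
2. A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, I. Stoica. Dominant resource fairness: Fair allocation of multiple resource types. NSDI, 2011.
3. G. Fikioris, R. Agarwal, É. Tardos. Incentives in dominant resource fair allocation under dynamic demands. arXiv:2109.12401.
4. R. Freeman, S. M. Zahedi, V. Conitzer, B. C. Lee. Dynamic proportional sharing: A game-theoretic approach. SIGMETRICS, 2018.
5. R. Cole, V. Gkatzelis, G. Goel. Mechanism design for fair division: Allocating divisible items without payments. EC, 2013.
6. S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha, N. Shah. Proportionally fair online allocation of public goods with predictions. IJCAI, 2023.
7. S. Banerjee, V. Gkatzelis, A. Gorokh, B. Jin. Online Nash social welfare maximization with predictions. SODA, 2022.
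8. Y. Azar, N. Buchbinder, K. Jain. How to allocate goods in an online market? Algorithmica, 2016.
9. Z. Yang, L. Liao, Y. Gao, C. Kroer. Online fair allocation with best-of-many-worlds guarantees. arXiv:2408.02403.
10. B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS, 1993.
11. Y. Bartal, R. Gonen, N. Nisan. Incentive compatible multi unit combinatorial auctions. TARK, 2003.
12. J. Mo, J. Walrand. Fair end-to-end window-based congestion control. IEEE/ACM Transactions on Networking, 2000.
13. H. Kushner, P. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. IEEE Transactions on Wireless Communications, 2004.
14. D. Parkes, A. Procaccia, N. Shah. Beyond dominant resource fairness: Extensions, limitations, and indivisibilities. EC, 2012.
15. Y. Lou, J. Luo. The price of strategyproofness in fair multi-resource allocation for cloud computing. arXiv:2609.38034.
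16. N. Chen, X. Deng, J. Zhang. How profitable are strategic behaviors in a market? ESA, 2011.
17. H. Sadok, M. Campista, L. Costa. Stateful DRF: Considering the past in a multi-resource allocation. IEEE Transactions on Computers, 2021.
18. I. Kash, A. Procaccia, N. Shah. No agent left behind: Dynamic fair division of multiple resources. JAIR, 2014.
19. S. M. Zahedi, R. Freeman. Credit fairness: Online fairness in shared resource pools. arXiv:2601.17944.
20. B. Sivan et al. Quota Marketplace: Dynamic pricing for efficient allocation of ML training resources. arXiv:2607.09802.
21. S. Banerjee, R. N. Deo-Campo Vuong, R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893.
22. R. T. Rockafellar. Monotone operators and the proximal point algorithm. SIAM Journal on Control and Optimization, 1976.

## A Proofs

### A.1 Market preliminaries

Write $C_i^t$ for the charge of user $i$ after quantum $t$. The expression in line 3 of Algorithm 1 is continuous and increasing in $x$. We may therefore view each purchase as growing continuously from $0$ to $b_i$, with the charge and the loads growing along with it. Two facts follow.

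- **(F1)** Throughout a positive purchase, including at its end, the current charge $c$ and tariff $g$ satisfy $cg\le1$. Since $\pi\le P$, we have $\pi\le g$, and so $c\pi\le1$.
- **(F2)** If $b_i^t<d_i^t$, then $C_i^tg\ge1$, where $g$ is the user's tariff at the end of its turn.

**Lemma 3.** *The purchases $b$ are feasible for the reported shapes and demands.*

*Proof.* Clearly $b_i\le d_i$. Fix a resource $r$ and split its load into three parts.

Users with $a_{ir}<1/(4n)$ add at most $1/4$ in total, since $b_i\le1$. Purchases made while the buyer's charge is below $1/(4n)$ also add at most $1/4$.

All remaining load is added while $a_{ir}\ge1/(4n)$ and $c\ge1/(4n)$. At such moments, (F1) gives $p(\ell_r)\le16n^2\le N_t^2$, and hence $\ell_r\le1/2$. This part therefore adds at most $1/2$. ∎

Suppose a user with true shape $a$ and demand $d$ reports shape $\hat a$. Define
$$\mu=\min_{r:\,a_r>0}\hat a_r/a_r .$$
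Then $\hat a\ge\mu a$ coordinatewise, and $\mu\le1$ because some $a_r$ equals $1$. The bundle $x\hat a$ has true value $\min(d,\mu x)$.

The next lemma is the strategy-proofness of DRF [2], in the form that we need.

**Lemma 4.** *Fix the other reports in one quantum. Let $f_i$ and $\hat f_i$ be the results of line 5 when $i$ is truthful and when it lies. Then $\min(d_i,\mu\hat f_i)\le f_i$.*

*Proof.* Let $\lambda$ and $\hat\lambda$ be the two levels, and suppose that $\lambda'=\min(d_i,\mu\hat f_i)>f_i$. Then $f_i<d_i$, so $\lambda=f_i<\lambda'\le\hat\lambda$.

Under the lie, line 5 assigns user $i$ the bundle $\hat f_i\hat a_i\ge\lambda'a_i$. It assigns every other user $j$ at least $\min(d_j,\lambda')a_j$. Hence level $\lambda'$ is feasible for the truthful reports, which contradicts the maximality of $\lambda$. ∎

### A.2 Proof of Theorem 1 – Efficiency

If $\lambda=1$, then $f=d$. If $\lambda<1$, then $f$ exhausts a resource, since otherwise $\lambda$ could be increased.

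Line 7 is well defined because $\sigma=0$ is feasible by Lemma 3. If $\sigma<1$, then $x$ exhausts a resource, since otherwise $\sigma$ could be increased. If $\sigma=1$, then $x\ge f$, so $x$ meets all demands or exhausts a resource.

Now suppose that all users with positive demand have positive shapes. Any vector that Pareto dominates $x$ would exceed a demand or overload the exhausted resource. So $x$ is Pareto efficient.

Finally, level $1/n$ is always feasible, and line 6 selects $f$ with probability $1/\rho$. ∎

### A.3 Proofs of Lemma 1 and Theorem 2 – Incentives

*Proof of Lemma 1.* The purchases and charges of users $1,\dots,i-1$ depend only on the reports of those users. In every quantum, user $i$ therefore faces the same load vector in the truthful run and in the lying run. We drop the index $i$ and mark the lying run with hats. Let $v^t=\min(d^t,\mu^t\hat b^t)$ be the true value of the liar's purchase.

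For $y\ge0$, define $\varphi(y)=\min(1,y^{1/\theta})$ if $\theta>0$. If $\theta=0$, let $\varphi(y)$ be $1$ for $y\ge1$ and $0$ otherwise. Set
$$\Psi(C,\hat C)=\int_0^{\hat C}\varphi(C/c)\,dc .$$
This function is nondecreasing in both arguments. Extending the integral to infinity gives
$$\Psi(C,\hat C)\le C+C\,\frac{\theta}{1-\theta}=\rho C. \tag{1}$$
For $v\ge0$, we also have
$$\Psi(C+v,\hat C+v)=v+\int_0^{\hat C}\varphi\Big(\frac{C+v}{c+v}\Big)dc\ \ge\ v+\Psi(C,\hat C). \tag{2}$$
Indeed, for $c\le C$ both integrands equal $1$, and for $c>C$ we have $(C+v)/(c+v)\ge C/c$.

We claim that in every quantum,
$$\Psi(C^t,\hat C^t)-\Psi(C^{t-1},\hat C^{t-1})\ge v^t. \tag{3}$$
We omit the superscript $t$ on all quantities other than charges.

*Case 1: $v\le b$.* Since also $v\le\hat b$, both charges grow by at least $v$. Then (3) follows from (2) and monotonicity.

*Case 2: $v>b$.* Here $b<d$ and $\mu\hat b>b$, so $\mu$ and $\hat b$ are positive. From $\hat a\ge\mu a$ we obtain $\hat b\hat a\ge ba$. Every resource price at the end of the user's turn is thus at least as high in the lying run as in the truthful run.

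At that point $\hat P\ge P$ and $\hat\pi\ge\mu\pi$, so $\hat g\ge\mu^\theta g$. By (F2) we have $C^tg\ge1$, and by (F1) we have $\hat C^t\hat g\le1$. Therefore $\mu^\theta\le C^t/\hat C^t$, which gives $\mu\le\varphi(C^t/\hat C^t)$. The left side of (3) is then at least
$$\int_{\hat C^{t-1}}^{\hat C^t}\varphi(C^t/c)\,dc\ \ge\ \hat b\,\varphi(C^t/\hat C^t)\ \ge\ \mu\hat b\ \ge\ v .$$

Summing (3) over all quanta and applying (1) yields $\sum_tv^t\le\rho C^T$. ∎

*Proof of Theorem 2.* In the market alone, a truthful user's utility is $C^T$, so Lemma 1 proves the claim.

For Tariff, let $F=\sum_tf_i^t$ in the truthful run. Line 7 gives a truthful user at least $b_i^t$. Hence
$$U_i\ge F/\rho+\theta C^T. \tag{4}$$
By Lemma 4, line 6 gives the liar true value at most $f_i^t$. Line 7 gives it at most
$$\min(d,\mu\hat b+\mu\hat f)\le\min(d,\mu\hat b)+\min(d,\mu\hat f)\le v^t+f_i^t .$$
By Lemma 1 and (4),
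$$\hat U_i\le F+\theta\sum_tv^t\le F+\theta\rho C^T\le\rho U_i .\qquad∎$$

### A.4 Proof of Theorem 3 – Fairness

Let $N=4nmT$. Let $p^t$ be the price vector when the market closes in quantum $t$, and let $P^t$ be the sum of its coordinates.

**Step 1: the sum of prices.** While a user buys, the price of the cluster grows at rate $6\pi\ln N_t$ per unit of charge. By (F1) and Lemma 3, at charge $c$ we have $\pi\le\min(1/c,\ mN^5)$. A charge never exceeds $T$. Over the entire run, one user therefore raises prices by at most
$$6\ln N\int_0^T\min\Big(\frac1c,\ mN^5\Big)dc=6\ln N\,\big(1+\ln(mN^5T)\big)\le36\ln^2N ,$$
where we used $emT\le N$. The opening prices sum to $\sum_{t\le T}1/(4nt)\le\ln N$. Since $\ln N>1$,
$$\sum_tP^t\le37\,n\ln^2N. \tag{5}$$

**Step 2: unsatisfied users.** Let $D^t=\{i:b_i^t<d_i^t\}$. Prices only rise within a quantum, and charges never fall. For $i\in D^t$, (F2) and the weighted AM–GM inequality give
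$$\frac1{C_i^T}\le(a_i^t\cdot p^t)^\theta(P^t)^{1-\theta}\le m^{1/\rho}\Big(\theta\,a_i^t\cdot p^t+(1-\theta)\frac{P^t}{m}\Big).$$
Let $y^t$ be any feasible vector. The capacity constraints imply $\sum_iy_i^t\,(a_i^t\cdot p^t)\le P^t$. They also imply $\sum_iy_i^t\le m$, since every shape has a coordinate equal to $1$. Therefore
$$\sum_{i\in D^t}\frac{y_i^t}{C_i^T}\le m^{1/\rho}P^t. \tag{6}$$

**Step 3: summing.** If $i\notin D^t$, then $y_i^t\le b_i^t$. All such quanta together contribute at most $1$ to $Y_i/C_i^T$. By (5) and (6),
$$\sum_i\frac{Y_i}{C_i^T}\le n+37\,n\,m^{1/\rho}\ln^2N\le38\,n\,m^{1/\rho}\ln^2N .$$
This proves the bound for the market. The bound for Tariff follows because $U_i\ge\theta C_i^T$ by (4). ∎

### A.5 Proof of Theorem 4 – Lower bound

Set
$$k=m-1,\qquad K=\lceil(\ln k)/\varepsilon\rceil,\qquad H=2^K,\qquad q=k^{1/K},$$
and let $s_h=q^h/k$ for $0\le h\le K$. Since $H\le2m^{1/\varepsilon}$, we have $n\ge kH$ and $T\ge3H$.

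**Levels.** Number the resources $0,\dots,k$. Divide the users into groups $1,\dots,k$, each of size at most $\lceil n/k\rceil$. A user in group $r$ is *at level $h$* in a quantum if its demand is $1$ and its shape is $s_h$ on resource $0$, $1$ on resource $r$, and $1/k$ on every other resource.

For $h'\le h$, the shape at level $h'$ is coordinatewise at least $s_{h'}/s_h$ times the shape at level $h$. Consequently:

> (∗) A bundle worth $u$ at level $h'$ is worth at least $s_{h'}u/s_h$ at any level $h\ge h'$.

If a user at level $h$ has utility $u$ in a quantum, call $s_hu$ its *consumption*. This is at most the amount of resource $0$ that it holds.

**Ladders.** The ladder $\Lambda_j(\tau)$ is a report sequence that is active for $2^j$ consecutive quanta, starting at $\tau$. It passes through stages $j,j-1,\dots,0$ in that order, and is at level $h$ during stage $h$. Stage $h\ge1$ lasts $2^{h-1}$ quanta, and stage $0$ lasts one quantum. Thus stage $h$ starts at
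$$\tau_h=\tau+2^j-2^h .$$
In all other quanta, the demand is $0$ and the shape is all ones. We consider only ladders that end by quantum $T$.

**The random instance.** Fix $\eta\in(0,1)$. Independently, each user is:

- *long* with probability $\eta$, with true sequence $\Lambda_K(\tau)$ for uniform $\tau\in\{1,\dots,2H\}$;
- *short* otherwise, with true sequence $\Lambda_0(t)$ for uniform $t\in\{H+1,\dots,2H\}$.

Fix a user $i$. Let $B_j(\tau)$ be its expected total consumption when it truthfully reports $\Lambda_j(\tau)$. The expectation is over the mechanism's coins and the other users, who are drawn as above and report truthfully. Put $\beta=(1-1/q)/\rho$.

**Lemma 5.** *For every ladder,*
$$B_j(\tau)\ \ge\ \frac1\rho B_0(\tau_0)+\beta\sum_{h=1}^jB_{h-1}(\tau_h).$$

*Proof.* Let $V_h$ be the expected utility that the truthful ladder has accumulated by the end of stage $h$, and let $V_{j+1}=0$.

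Suppose the user's true sequence agrees with the ladder through stage $h$ and has zero demand afterwards. Since the mechanism is online, its truthful expected utility is exactly $V_h$.

If $h\ge1$, this user can instead report $\Lambda_{h-1}(\tau_h)$. That ladder occupies exactly the quanta of stage $h$ and uses only lower levels. By (∗), the lie earns expected utility at least $B_{h-1}(\tau_h)/s_h$. If $h=0$, reporting $\Lambda_0(\tau_0)$ earns $B_0(\tau_0)/s_0$.

The incentive guarantee holds for every realization of the other users, and hence in expectation. So
$$s_0V_0\ge B_0(\tau_0)/\rho,\qquad s_hV_h\ge B_{h-1}(\tau_h)/\rho\quad(h\ge1).$$
Summation by parts gives
$$B_j(\tau)=\sum_{h=0}^js_h(V_h-V_{h+1})=s_0V_0+\Big(1-\frac1q\Big)\sum_{h=1}^js_hV_h .$$
Substituting the two inequalities proves the lemma. ∎

**Compounding.** By induction on $j$, Lemma 5 yields weights $\omega_{j,z}\ge0$, independent of $\tau$, such that
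$$B_j(\tau)\ge\sum_{z=0}^{2^j-1}\omega_{j,z}\,B_0(\tau+z). \tag{7}$$
Their totals $W_j=\sum_z\omega_{j,z}$ satisfy $W_j=1/\rho+\beta\sum_{h<j}W_h$. Hence $W_j=(1+\beta)^j/\rho$.

Let $\delta=\ln q\le\varepsilon$. Bernoulli's inequality gives $1+\beta\ge(2-e^{-\delta})^{1/\rho}$. The function $\ln(2-e^{-\delta})$ has value $0$ and slope $1$ at zero. Its second derivative is $-2e^\delta/(2e^\delta-1)^2\ge-2$ for $\delta\ge0$, so the function is at least $\delta-\delta^2$. Since $K\delta=\ln k$,
$$W_K\ge k^{(1-\delta)/\rho}/\rho\ge W .$$

**Short users receive little.** Sum (7) with $j=K$ over $\tau=1,\dots,2H$. For every offset $z<H$, the quanta $\tau+z$ cover $\{H+1,\dots,2H\}$. Thus
$$\sum_{\tau=1}^{2H}B_K(\tau)\ge W\sum_{t=H+1}^{2H}B_0(t).$$
A short user's utility is $k$ times its consumption. Since users are drawn independently, we obtain
$$\mathbb E[\text{consumption of }i\mid i\text{ long}]\ \ge\ \frac{W}{2k}\,\mathbb E[U_i\mid i\text{ short}].$$
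All activity ends by quantum $3H$, so the total consumption of all users is at most $3H$. From now on, let $i$ be a uniformly random user. Summing the last inequality over users gives
$$\mathbb E[U_i\mid i\text{ short}]\le\frac{6kH}{\eta Wn}. \tag{8}$$

**An allocation in hindsight.** For a short user $i$, let $M_i$ be the number of short users with the same group and quantum, including $i$. Then
$$\mathbb E[M_i\mid i\text{ short}]\le1+\frac{n}{kH}\le\frac{2n}{kH}. \tag{9}$$
Give each short user $Y_i=1/(2M_i)$, and give long users nothing. Each group receives total utility at most $1/2$ per quantum. The load is therefore at most $1/2$ on resource $0$, and at most $1/2+(k-1)/(2k)<1$ on every other resource. So this allocation is feasible.

If some user has $U_i=0$ on an instance in the support, both ratios in the theorem are infinite. Otherwise, Jensen's inequality with (8) and (9) gives
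$$\mathbb E\Big[\ln\frac{Y_i}{U_i}\ \Big|\ i\text{ short}\Big]\ge-\ln\Big(2\cdot\frac{2n}{kH}\cdot\frac{6kH}{\eta Wn}\Big)=\ln\frac{\eta W}{24}. \tag{10}$$

**Fairness ratio.** Take $\eta=1/2$. By (10) and Jensen's inequality,
$$\mathbb E\Big[\frac1n\sum_j\frac{Y_j}{U_j}\Big]=\frac12\,\mathbb E\Big[\frac{Y_i}{U_i}\ \Big|\ i\text{ short}\Big]\ge\frac W{96}.$$
Some instance attains at least this value.

**Nash welfare.** Take $\eta=1/\ln k$, which is below $1$ because $k\ge3$. Average the allocation above with the mechanism's expected bundles. By concavity, every user $j$ then has utility at least $(Y_j+U_j)/2$.

Consider the ratio of this allocation's Nash welfare to the mechanism's. By (10), its expected logarithm is at least $-\ln2+(1-\eta)\ln(\eta W/24)$. Since $\eta W/24\le k$ and $k^{\eta}=e$, on some instance the ratio is at least
$$\frac12\Big(\frac{\eta W}{24}\Big)^{1-\eta}\ge\frac{W}{48e\ln k}\ge\frac{W}{131\ln m}.\qquad∎$$

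### A.6 Proofs of Lemma 2 and Theorem 5 – The cumulative Nash rule

We begin with three facts about any run of the rule, stated for the reported utilities.

First, move from $o^t$ a small distance toward any $o\in X^t$. By concavity, each utility is at least its linear interpolation. The objective cannot increase, so
$$\sum_j\frac{u_j^t(o)-u_j^t(o^t)}{A_j^t}\le0. \tag{11}$$

Second, $u_j^t(o^t)/A_j^t=1-A_j^{t-1}/A_j^t\le\ln(A_j^t/A_j^{t-1})$. Hence
$$\sum_t\frac{u_j^t(o^t)}{A_j^t}\le\ln\frac{\xi+T}{\xi}=L. \tag{12}$$

Third, suppose that $u_i^t(o^t)<d_i^t$, and move toward an outcome at which $w_i^t=1$. Initially, the utility of $i$ grows at rate at least $1-u_i^t(o^t)$. The utility of each other user $j$ falls at rate at most $u_j^t(o^t)$. Optimality therefore gives
$$\frac1{A_i^t}\le\sum_j\frac{u_j^t(o^t)}{A_j^t}\le n ,$$
and so $A_i^T\ge2\xi$. For a truthful user, $A_i^T=\xi+U_i$. We conclude:

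> (∗∗) A truthful user either receives its full demand in every quantum or has $A_i^T\le2U_i$.

*Proof of Lemma 2.* Fix a quantum $t$. Let $o$ and $\hat o$ be the outcomes in the truthful and lying runs. Write $u_j$ for true utilities, and $\hat u_i$ for the report of $i\in S$.

For $j\notin S$, let $\Delta_j^t=\hat A_j^t-A_j^t$. Then $u_j(\hat o)-u_j(o)=\Delta_j^t-\Delta_j^{t-1}$.

Apply (11) in the truthful run with alternative $\hat o$, and in the lying run with alternative $o$. Add the two inequalities and discard the nonnegative terms $\hat u_i(o)/\hat A_i^t$. This gives
$$\sum_{j\notin S}\frac{(\Delta_j^t-\Delta_j^{t-1})\Delta_j^t}{A_j^t\hat A_j^t}+\sum_{i\in S}\frac{u_i(\hat o)}{A_i^t}\ \le\ \sum_{i\in S}\Big(\frac{u_i(o)}{A_i^t}+\frac{\hat u_i(\hat o)}{\hat A_i^t}\Big). \tag{13}$$

For all reals $x$ and $y$, we have $(x-y)x\ge(x^2-y^2)/2$. Moreover, accounts never decrease. Each term of the first sum is therefore at least
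$$\frac{(\Delta_j^t)^2}{2A_j^t\hat A_j^t}-\frac{(\Delta_j^{t-1})^2}{2A_j^{t-1}\hat A_j^{t-1}} ,$$
so that sum is at least $(\Phi^t-\Phi^{t-1})/2$.

Now sum (13) over $t$. On the left, use $\Phi^0=0$ and $A_i^t\le A_i^T$. On the right, apply (12) to each of the two runs. This proves the lemma. ∎

*Proof of Theorem 5.* The objective is strictly increasing in every utility, so each outcome is Pareto efficient for its quantum.

Let $Y$ be the totals of any sequence of outcomes. Sum (11) over $t$, and use $A_j^t\le A_j^T$ and (12). This gives $\sum_jY_j/A_j^T\le nL$. By (∗∗), each user has $Y_j/U_j\le1$ or $Y_j/U_j\le2Y_j/A_j^T$. The fairness ratio is thus at most $1+2L$.

For incentives, treat the fixed reports of users outside $S$ as their true utilities. By (∗∗), each $i\in S$ has $\hat U_i\le U_i$ or $\hat U_i/U_i\le2\hat U_i/A_i^T$. Lemma 2 then gives
$$\sum_{i\in S}\frac{\hat U_i}{U_i}\le|S|\,(1+4L).$$
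For $S=\{i\}$, the same two cases give $\hat U_i\le\max(1,4L)\,U_i=4L\,U_i$. ∎
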